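\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Trainability of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trainability of a randomly initialized ReLU network is the probability that enough of its neurons are usable for a given task.
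Shin and Karniadakis computed it for one hidden layer.
We extend their formula to every depth $L$ and every input dimension, for the normal and hypersphere initializations with or without bias.
At width $n$, the trainability is the shallow value times $q^{L-1}$, where $q$ is an explicit trinomial probability, up to an error $O(\min\{1-q,1/L\}\,n^2\log n)$.
In particular, the network is not born dead with probability $(1-2^{-n})^L$, up to a relative error that is exponentially small in $n$, uniformly in $L$.
The previous general upper bound was $(1-2^{-n^2-n})^{L-1}$.
The proof shows that, beyond a depth polynomial in $n$, each pre-activation keeps one sign on the entire input domain with high probability.
We also find the exact rate of decay in $L$ for every symmetric initialization, and the width that is necessary and sufficient to keep $m$ neurons active in each layer.
\end{abstract}

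\section{Introduction}

Neural networks are trained by gradient methods from a random starting point, and that point can decide the outcome.
With the rectified linear unit (ReLU), a neuron may output zero on every input, in which case it receives no gradient.
If a whole layer is in this state, the network is constant and is called born dead \citep{lu}.
\citet{sk} refined this notion by asking for the probability that each layer has as many usable neurons as the task requires.
They called it the trainability, and observed that it bounds the rate of successful training from above.
Their main theorem gives its value for one hidden layer.
For deeper networks they obtained bounds in input dimension one, and left the general case open.

Most of what is known at large depth concerns the weakest requirement, that the network is not born dead.
Let $P_L$ be its probability for $L$ hidden layers of width $n$.
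To our knowledge, the best bounds valid in all input dimensions are
\begin{equation}\label{eq:known}
(1-2^{-n})^L\le P_L\le(1-2^{-n^2-n})^{L-1},
\end{equation}
with $n^2$ in place of $n^2+n$ when the biases vanish \citep{lu,rr}.
The lower bound is the probability that one fixed input survives.
For scalar inputs and zero biases only two inputs matter, and \citet{lu} match the lower bound within a factor of about two.
\citet{rr} showed that the lower bound is asymptotically exact on a finite data set, under an unproved assumption on the variances of the hidden layers.\footnote{They also assert, without this assumption, that $P_L\to0$ whenever the lower bound tends to zero. The argument passes from small expected measure of the set of surviving inputs to its emptiness, which does not follow. For the standard initializations, Theorem~\ref{thm:main} supplies a proof.}
Exact death probabilities for a single neuron in the second layer were found for certain widths by \citet{brownlowe}.

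To see the size of the gap in \eqref{eq:known}, take $n=10$ and zero biases.
The bounds place the depth at which $P_L$ falls to $1/2$ somewhere between $700$ and $10^{30}$.
In terms of width, they show that about $\log_2L$ neurons per layer are sufficient, but only that about $\sqrt{\log_2L}$ are necessary.

The difficulty is that one surviving input, out of a continuum, keeps the network alive.
The angle between two fixed inputs is known to shrink with depth \citep{jn}, and estimates that are uniform in the input are available when the width is much larger than the depth \citep{mp}.
We need control of all inputs at once, when the depth is much larger than the width and the input dimension may exceed the width.

This paper makes the following contributions.
\begin{itemize}
\item We determine the trainability at all depths, input dimensions and neuron requirements, up to an explicit error (Theorem~\ref{thm:main}). This closes the gap in \eqref{eq:known} for the standard initializations, with no assumption on the hidden layers.
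\item We show that the probability that a neuron in layer $t$ changes sign anywhere on the domain decays at least like $e^{-ct/n}$, after polynomially many layers (Theorem~\ref{thm:switch}).
\item For every symmetric initialization and every width, we prove that $P_L^{1/L}\to1-2^{-n}$ (Theorem~\ref{thm:sym}).
\item We find how much over-specification depth requires (Corollaries~\ref{cor:perm} and~\ref{cor:width}).
\end{itemize}

Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:train} states the theorems, and Section~\ref{sec:over} applies them to the choice of width.
Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

\section{Mathematical Setup}\label{sec:setup}

The input domain is the closed ball $B_r\subset\R^d$ of radius $r>0$ about the origin.
The network has $L$ hidden layers of widths $n_1,\dots,n_L$, and $n_0=d$. They are defined by
\[
h^0(x)=x,\qquad z^t(x)=W^th^{t-1}(x)+b^t,\qquad h^t(x)=\phi(z^t(x)),\qquad 1\le t\le L,
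\]
where $\phi(z)=\max\{z,0\}$ in each coordinate.
The affine output layer plays no role, and a shallow network has $L=1$.
Unless stated otherwise, $n_1=\dots=n_L=n$ and $\bar d=\min\{d,n\}$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Initialization of Weights and Biases}

The rows of the matrices $[W^t,b^t]$ are always independent.
We call an initialization \emph{standard} if all layers follow the same one of these four schemes from \citet{sk}.
\begin{itemize}
\item Normal without bias: $b^t=0$, and $W^t$ has iid $N(0,\sigma_t^2)$ entries, with any $\sigma_t>0$.
\item Hypersphere without bias: $b^t=0$, and the rows of $W^t$ are uniform unit vectors.
\item Normal with bias: $[W^t,b^t]$ has iid $N(0,\sigma_t^2)$ entries, with $0<\sigma_t^2\le2/n_{t-1}$.
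\item Hypersphere with bias: the rows of $[W^t,b^t]$ are uniform unit vectors.
\end{itemize}
The conditions on the variances in the third scheme are ours. They admit the scaling of \citet{he}.

More generally, an initialization is \emph{symmetric} if the law of each row $[w,b]$ is unchanged when any one entry is negated, and
$\Pr(w\cdot y=0)=\Pr(w\cdot y+b=0)=0$ for every $y\ne0$.
This includes zero biases, and it imposes no moment condition.

\subsection{Dead Neurons and Trainability}

The neuron $h^t_j$ is \emph{active} if it is not constant on $B_r$, and \emph{dead} otherwise.
It is \emph{permanently dead} if no change in the earlier layers can make it active.
In the first layer, every dead neuron is permanently dead.
In later layers, a neuron is almost surely permanently dead exactly when its weights and bias are all nonpositive. This has probability
\[
\kappa=2^{-n}\ \text{ without bias},\qquad \kappa=2^{-n-1}\ \text{ with bias}.
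\]

\begin{definition}
Let $1\le a\le m\le n$. A network is \emph{$(a,m)$-trainable} if every hidden layer has at least $a$ active neurons and at most $n-m$ permanently dead ones.
The \emph{trainability} $T_L$ is the probability of this event at initialization.
\end{definition}

The case $a=1$ is the event whose probability \citet{sk} estimate for deep networks.
The case $a=m$ asks for $m$ active neurons in every layer, the stronger condition that they recommend in practice.
For $a=m=1$ we have $T_L=P_L$.
When $L=1$ the value of $a$ is irrelevant, and their main theorem states that $T_1=1$ without bias, while with bias
\begin{equation}\label{eq:shallow}
T_1=\Pr\big(\Bin(n,1-\hat p)\ge m\big),\qquad
\hat p=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}\int_0^{\arctan(1/r)}\sin^{d-1}\theta\,d\theta<\frac12 .
\end{equation}

\section{Trainability at Arbitrary Depth}\label{sec:train}

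\subsection{Standard Initializations}

Suppose that a layer saw only one nonzero input.
Each of its neurons would then be positive with probability $1/2$ and permanently dead with probability $\kappa$.
The probability of at least $a$ positive neurons and at most $n-m$ permanently dead ones would be
\begin{equation}\label{eq:q}
q=\sum_{\substack{i\ge a,\ 0\le j\le n-m\\ i+j\le n}}\binom{n}{i,\,j,\,n-i-j}\,2^{-i}\,\kappa^j\,(\tfrac12-\kappa)^{n-i-j}.
\end{equation}
For $a=m$ this reduces to $q=\Pr(\Bin(n,\frac12)\ge m)$.
Our main theorem says that this one-input calculation is correct for the whole domain, except in an initial block of layers whose length is at most of order
\[
\tau=n\big(\bar d\log(2n)+\log(1+r)\big).
\]
For fixed $r$, we have $\tau=O(n\log n)$ in fixed dimension and $\tau=O(n^2\log n)$ in all dimensions.

\begin{theorem}\label{thm:main}
For every standard initialization and all $d,n,L\ge1$, $r>0$ and $1\le a\le m\le n$,
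\begin{equation}\label{eq:add}
0\le\frac{T_L}{T_1}-q^{L-1}\le C\tau\min\Big\{1-q,\frac1L\Big\}.
\end{equation}
Furthermore, if $(1-q)\tau\le c$, then for all $L\ge1$,
\begin{equation}\label{eq:mult}
1\le\frac{T_L}{T_1\,q^{L-1}}\le1+C(1-q)\tau .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The lower bounds are elementary. The upper bounds rest on the next result.
Say that a neuron \emph{switches} if its pre-activation takes both positive and negative values on $B_r$.

\begin{theorem}\label{thm:switch}
Consider a standard initialization, and let $G$ be an event determined by the first layer with $\Pr(G)\ge2^{-n}$. For every $t\ge2$ and every $j$,
\[
\Pr\big(h^t_j\text{ switches}\mid G\big)\le\exp\Big(\frac{C\tau-ct}{n}\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:bias} for random biases, and Appendices~\ref{app:layer} and~\ref{app:nobias} for zero biases. \end{proof}

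By a union bound, with probability at least $1-\delta$ no neuron beyond layer $C(\tau+n\log(1/\delta))$ switches.
From that layer on, the network applies a single affine map to all of its inputs.

The zero-bias case is the harder one.
The sign changes of a neuron are measured by spherical lengths and volumes in the image of the previous layer.
A layer preserves these in expectation, apart from losses of rank, and for lengths such losses have probability only $(n+1)2^{-n}$.
First moments therefore show no decay until the depth is exponential in $n$.
We use instead that the image lies in the nonnegative orthant.
Because of this, all of its parts respond in the same direction to one random variable, the sum of the weights of the next layer.
The shared fluctuation makes the \emph{square root} of a total volume decay by a factor $e^{-c/n}$ per layer.

The idea of combining a fractional moment with a change of measure comes from the study of directed polymers; see \citet{lacoin}.
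Expected lengths and volumes in random ReLU networks were studied by \citet{hjr}, and Kac--Rice formulas for their affine geometry by \citet{oh}.

\subsection{Symmetric Initializations}

A simpler argument applies to all symmetric laws and all widths, at the cost of a factor polynomial in the depth.

\begin{theorem}\label{thm:sym}
Consider a symmetric initialization with widths $n_1,\dots,n_L$, and let $N=n_1+\dots+n_L$ and $0<r\le\infty$.
The probability $P_L$ that every hidden layer has an active neuron satisfies
\[
\prod_{t=1}^L(1-2^{-n_t})\le P_L\le(N+1)^{\min\{d,n_1\}}\prod_{t=1}^L(1-2^{-n_t}).
\]
In particular, $P_L^{1/L}\to1-2^{-n}$ at constant width $n$.
If in addition the biases are zero, then $P_L\le C_n(1-2^{-n})^L$, where $C_n$ depends only on $n$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sym}. \end{proof}

The lower bound is due to \citet{lu}.
The upper bound adapts the sign-flipping argument of \citet{wendel}.
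Sign symmetry was used at a fixed input by \citet{hn}, and \citet{hr} obtained a polynomial bound on the expected density of activation regions under regularity assumptions.

For the width-$10$ network of the introduction, Theorem~\ref{thm:sym} gives $P_L<0.02$ at $L=1.5\times10^5$, in every input dimension.

\medskip\noindent\textbf{Remark:}
The polynomial factor cannot be removed in this generality.
For $d=n=1$, $r=\infty$ and normal weights and biases, the upper bound is attained: $P_L=(L+1)2^{-L}$ (see Appendix~\ref{app:sym}).

\section{Over-specification in Deep Networks}\label{sec:over}

In this section the initialization is standard and $r$ is fixed.
We first take $a=1$, where \eqref{eq:mult} holds for all large $n$ with no restriction on the other parameters.

\begin{corollary}\label{cor:perm}
Let $a=1$. As $n\to\infty$, uniformly in $L$, $d$ and $m$,
\[
T_L=T_1\,q^{L-1}\big(1+O(n^42^{-n})\big),\qquad
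1-q\sim\begin{cases}2^{-n},&m<n,\\ 2^{-n}+n\kappa,&m=n.\end{cases}
\]
In particular, $P_L=(1-2^{-n})^L(1+O(n^42^{-n}))$, and $P_L\to e^{-\lambda}$ whenever $L2^{-n}\to\lambda\in[0,\infty]$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

Thus, beyond the first layer, one spare neuron per layer multiplies the admissible depth by a factor of order $n$.
After that, permanent death is negligible compared with the death of a whole layer.

If $m$ active neurons are required in every layer, more width is needed.

\begin{corollary}\label{cor:width}
Let $a=m$, fix $\delta\in(0,1)$ and put $\lambda=-\log(1-\delta)$.
Let $n^*$ be the least width for which $T_L\ge1-\delta$.
The following hold as $L\to\infty$, uniformly in $d$.
\begin{enumerate}
\item If $m$ is fixed, then
$n^*=\big\lceil\log_2L+(m-1)\log_2\log_2L-\log_2\big((m-1)!\,\lambda\big)+o(1)\big\rceil$.
\item If $m^3\le L\le e^{o(m)}$, then $n^*=2m+(2+o(1))\sqrt{m\log L}$.
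\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

A shallow network with zero biases needs no over-specification, since $T_1=1$.
Corollary~\ref{cor:width} shows that this advantage of zero biases disappears with depth.

\section{Conclusion}\label{sec:concl}

After polynomially many layers, a randomly initialized ReLU network treats its whole domain like a single input.
Its trainability is therefore the shallow value multiplied by one explicit factor per layer, and this gives matching necessary and sufficient conditions on the width.

Some questions remain. We have not optimized the constants, and we do not know whether the factor $\bar d$ in $\tau$ is needed.
The upper bounds in Theorem~\ref{thm:main} give no information when both $L$ and $1/(1-q)$ are $O(\tau)$.
For laws that are not rotation invariant, we have proved only the coarser Theorem~\ref{thm:sym}.

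\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We deduce the theorem from Theorem~\ref{thm:switch}.
Let $G_t$ be the event that layers $1,\dots,t$ meet the requirement, so that $T_t=\Pr(G_t)$.
By \eqref{eq:shallow}, $T_1\ge2^{-n}$.

Let $t\ge2$ and condition on the first $t-1$ layers.
On $G_{t-1}$ the map $h^{t-1}$ is not constant.
Let $x_*$ be the first point of a fixed dense sequence in $B_r$ with $h^{t-1}(x_*)\ne0$.
Almost surely each $z^t_j$ is nonconstant on $B_r$ and nonzero at $x_*$.
Hence $h^t_j$ is active if and only if $z^t_j$ is positive somewhere.

Let $R_t$ be the event that at least $a$ neurons of layer $t$ are positive at $x_*$ and at most $n-m$ are permanently dead.
Its conditional probability is $q$, and $G_{t-1}\cap R_t\subset G_t$. Thus
\[
T_t=qT_{t-1}+e_t,\qquad 0\le e_t:=\Pr(G_t\setminus R_t)\le(1-q)T_1 .
\]
On $G_t\setminus R_t$, at least $a$ neurons are active but fewer than $a$ are positive at $x_*$.
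So some neuron $j$ switches, and fewer than $a$ of the other $n-1$ neurons are positive at $x_*$.
For fixed $j$ these two events are conditionally independent, and the second has probability
\[
\Pr(\Bin(n-1,\tfrac12)<a)\le2\Pr(\Bin(n,\tfrac12)<a)\le2(1-q).
\]
Therefore $e_t\le2n(1-q)T_1\Pr(h^t_1\text{ switches}\mid G_1)$.
Combining the two bounds on $e_t$ with Theorem~\ref{thm:switch}, we get $e_t\le(1-q)T_1\varepsilon_t$, where
$\varepsilon_t=\min\{1,e^{-c(t-t_0)/n}\}$ and $t_0=C\tau$. Solving the recursion gives
\begin{equation}\label{eq:rec}
0\le\frac{T_L}{T_1}-q^{L-1}\le\sum_{t=2}^L(1-q)q^{L-t}\varepsilon_t .
\end{equation}

Since $\tau\ge n\log2$, we have $\sum_t\varepsilon_t\le C\tau$, so the right side is at most $C\tau(1-q)$.
Moreover, $(1-q)q^{L-t}$ increases in $t$ and has sum at most $1$, while $\varepsilon_t$ is nonincreasing.
For $L\ge2$, Chebyshev's sum inequality then bounds the right side by $C\tau/(L-1)$. This proves \eqref{eq:add}.

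If $(1-q)\tau$ is below a small enough absolute constant, then $\log(1/q)\le\min\{1/t_0,c/(2n)\}$, with $c$ as in $\varepsilon_t$.
It follows that $\sum_tq^{-t}\varepsilon_t\le C\tau$.
Dividing \eqref{eq:rec} by $q^{L-1}$ proves \eqref{eq:mult}. \qed

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

We use two classical bounds. An arrangement of $p$ affine hyperplanes in $\R^k$ has at most $\sum_{i\le k}\binom pi\le(p+1)^k$ open regions, and at most $\sum_{i\le k}2^i\binom pi\le(2p+1)^k$ cells of all dimensions.

A \emph{pattern} is a sequence $\bm A=(A_1,\dots,A_t)$ of nonempty sets $A_l\subset\{1,\dots,n_l\}$.
Let $D_l$ be the coordinate projection onto $A_l$, and define affine maps
\[
y^1(x)=W^1x+b^1,\qquad y^l(x)=W^lD_{l-1}y^{l-1}(x)+b^l .
\]
The pattern is \emph{realized} if there is an $x\in\R^d$ such that, for all $l\le t$, we have $y^l_i(x)>0$ for $i\in A_l$ and $y^l_i(x)<0$ for $i\notin A_l$.
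Near such a point, $h^t=D_ty^t$.

By induction on $l$, almost surely every function $y^l_i$, for every pattern, is nonconstant.
Take a point outside the finitely many hyperplanes on which they vanish.
Either it realizes a pattern, or some layer has only negative pre-activations there, and then $h^t$ is constant near the point.
Since $h^t$ is continuous, its Lipschitz constant satisfies
\begin{equation}\label{eq:lip}
\Lip(h^t)\le\|W^1\|\sum_{\bm A\text{ realized}}\|D_tW^t\cdots D_2W^2\|\qquad\text{almost surely}.
\end{equation}
In particular, $h^t$ is constant if no pattern is realized.

\begin{lemma}\label{lem:count}
Let $N=n_1+\dots+n_t$ and $R=(N+1)^{\min\{d,n_1\}}$. Fix a pattern $\bm A$ and put $Y=\|D_tW^t\cdots D_2W^2\|$. Then
\[
\Pr(\bm A\text{ realized})\le R\,2^{-N},\qquad
\E\big[Y\one\{\bm A\text{ realized}\}\mid W^1,b^1\big]\le R\,2^{-(N-n_1)}\,\E Y .
\]
\end{lemma}
\begin{proof}
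Let $\Sigma_1,\dots,\Sigma_t$ be diagonal sign matrices and $\Sigma_0=I$. The substitution
\[
(W^l,b^l)\mapsto(\Sigma_lW^l\Sigma_{l-1},\,\Sigma_lb^l)
\]
preserves the law of the parameters and the value of $Y$, and it replaces $y^l$ by $\Sigma_ly^l$.
Of the $2^N$ substitutions, the number after which $\bm A$ is realized equals the number of open regions cut out by the hyperplanes $\{y^l_i=0\}$.
All $y^l$ depend on $x$ only through $W^1x$, so this number is at most $R$.
Averaging over the substitutions gives the first bound.
Averaging only over those with $\Sigma_1=I$ gives the second.
\end{proof}

Summing the first bound over the $\prod_t(2^{n_t}-1)$ patterns of length $L$ gives the upper bound of the theorem.
For the lower bound, suppose that $h^{t-1}$ is not constant and choose $x_*$ as in Appendix~\ref{app:main}.
With conditional probability $1-2^{-n_t}$ some neuron of layer $t$ is positive at $x_*$, and it is then almost surely active.

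Now let the width be $n$ and the biases zero.
Let $l(\bm A)$ be the first index with $|A_l|=1$, or $L$ if there is none.
All functions $y^{l'}_i$ with $l'>l(\bm A)$ are multiples of one coordinate of $y^{l(\bm A)}$, so they add no hyperplanes.
We may thus replace $R$ by $(n\,l(\bm A)+1)^n$.
For a uniformly random pattern, $l(\bm A)$ is dominated by a geometric variable with parameter $n/(2^n-1)$.
The average of $(n\,l(\bm A)+1)^n$ is therefore bounded in $L$, which proves the last assertion. \qed

\medskip
In the setting of the remark after Theorem~\ref{thm:sym} there is one pattern, and it is realized exactly when $h^L$ is not constant.
Its $L$ hyperplanes are almost surely distinct points of the line.
They cut out $L+1$ regions, so $P_L=(L+1)2^{-L}$.

\section{Proof of Theorem~\ref{thm:switch} with Bias}\label{app:bias}

Here it suffices to bound the Lipschitz constant. Counting patterns for this purpose was also done by \citet{geuchen}, with a different count.

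Let $D$ be the projection onto a uniformly random subset of the $n$ coordinates, and let $S\sim\Bin(n,\frac12)$ be its rank.
For $l\ge2$ the entries of $W^l$ are uncorrelated, with variance at most $2/n$. Hence, for every fixed $y$,
\[
\E|DW^ly|\le\E\sqrt{2S/n}\;|y|\le\Big(1-\frac1{12n}\Big)|y|.
\]
The last step applies $\sqrt{1+\xi}\le1+\xi/2-\xi^2/12$, valid for $|\xi|\le1$, to $\xi=2S/n-1$.
The norm of a matrix is at most the sum of the norms of its columns.
For independent uniform projections $D_l$ this gives
$\E\|D_tW^t\cdots D_2W^2\|\le ne^{-(t-1)/(12n)}$.

Given the first layer, at most $R=(nt+1)^{\bar d}$ sets $A_1$ can occur in a realized pattern.
By \eqref{eq:lip} and Lemma~\ref{lem:count},
\[
\E[\Lip(h^t)\mid W^1,b^1]\le\|W^1\|\,(nt+1)^{2\bar d}\,n\,e^{-(t-1)/(12n)} .
\]
For the hypersphere scheme, $\|W^1\|\le\sqrt n$.
For the normal scheme, Minkowski's inequality for the squared Frobenius norm gives
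$(\E\|W^1\|^{2n})^{1/n}\le nd\sigma_1^2\cdot Cn\le Cn^2$.
Since $\Pr(G)\ge2^{-n}$, in both cases $\E[\|W^1\|\mid G]\le Cn$.

A row of layer $t+1$ is a positive multiple of a uniform unit vector $\Theta\in\R^{n+1}$.
If its neuron switches, then $|\Theta\cdot(h^t(0),1)|\le r\Lip(h^t)$.
Since $|(h^t(0),1)|\ge1$, this has probability at most $C\sqrt n\,r\Lip(h^t)$ given the first $t$ layers. So
\[
\Pr(h^{t+1}_j\text{ switches}\mid G)\le C\,r\,n^{5/2}(nt+1)^{2\bar d}e^{-t/(12n)} .
\]
The theorem follows because $(nt+1)^{2\bar d}e^{-t/(24n)}\le(Cn^3)^{2\bar d}$ for all $t\ge1$. \qed

\section{Distortion of Spherical Volume by One Layer}\label{app:layer}

Without biases, multiplying a weight matrix by a positive number changes no sign.
So in this appendix and the next, $W$ is an $n\times n$ matrix whose rows $w_i$ are iid, either $N(0,I)$ or uniform on the sphere of radius $\sqrt n$.
We assume that $n\ge n_0$, a large absolute constant. Put
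\[
\Phi(x)=\phi(Wx),\qquad \hat\Phi(x)=\Phi(x)/|\Phi(x)|,\qquad u=(1,\dots,1)/\sqrt n .
\]
Let $\Sp_+$ be the set of unit vectors in $\R^n_+$.
For a subspace $M$, let $\nu_M$ be the uniform probability measure on its unit sphere.
Let $W_A$ consist of the rows of $W$ indexed by $A$, and let $S\sim\Bin(n,\frac12)$.

The singular values of an $s\times n$ standard Gaussian matrix with $s\le n$ lie within $\sqrt s+y$ of $\sqrt n$, with probability at least $1-2e^{-y^2/2}$ \citep[Theorem II.13]{ds}.
Its rows all have length in $[0.9\sqrt n,1.1\sqrt n]$, except with probability $Ce^{-cn}$.
Taking $y=0.1\sqrt n$ and using $\E\|W\|^2\le n^2$, we obtain for both row laws
\begin{equation}\label{eq:sv}
\E\big[\|W\|\one\{\|W\|>4\sqrt n\}\big]\le Ce^{-cn},\qquad
\Pr\big(s_{\max}(W_A)\le Cs_{\min}(W_A)\big)\ge\tfrac12\ \text{ if }|A|\le\tfrac{3n}4 .
\end{equation}

Let $\dim M=k+1\ge2$, and let $B$ be a linear map that is injective on $M$.
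Write $\det(B|_M)$ for the factor by which it multiplies volume in $M$.
By polar coordinates, the map $x\mapsto Bx/|Bx|$ from the unit sphere of $M$ to that of $BM$ has Jacobian $\det(B|_M)/|Bx|^{k+1}$.
For a unit vector $x\in M$ we accordingly define
\[
A(x)=\{i:w_i\cdot x>0\},\qquad J=J(x,M)=\frac{\det(W_{A(x)}|_M)}{|W_{A(x)}x|^{k+1}} .
\]
We set $J=0$ if $|A(x)|\le k$, and then interpret every product containing $J$ as zero.

The first lemma describes the effect of weighting by $J$.
Given $A$ with $|A|>k$, let $\Lambda$ be a uniformly random $k$-dimensional subspace of $\R^A$, independent of $W$.
Let $X_A$ be a uniform unit vector in $(W_A^T\Lambda)^\perp$.

\begin{lemma}\label{lem:palm}
Let $|A|>k$, and let $\psi(W,x)\ge0$ be a function of $\|W\|$ and $|w_1\cdot x|,\dots,|w_n\cdot x|$. Then
\[
\E\big[J\,\psi(W,x)\,\one\{A(x)=A\}\big]=2^{-n}\,\E\,\psi(W,X_A).
\]
In particular, $\E J=\Pr(S>k)\le1$. The bound $\E J\le1$ also holds if a fixed set of rows of $W$ is deleted.
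\end{lemma}
\begin{proof}
Put $B=W_A$ and $J_A(x)=\det(B|_M)/|Bx|^{k+1}$.
Negating rows of $W$ does not change $J_A\psi$, so the left side equals $2^{-n}\E[J_A\psi]$.
By rotation invariance,
\[
\E[J_A\psi]=\E\int J_A(x)\,\psi(W,x)\,d\nu_M(x),
\]
where $M$ is now uniformly random and independent of $W$.
Almost surely $B$ is injective on $M$.
Then $J_A\,d\nu_M$ is the law of the unit vector $X\in M$ for which $BX/|BX|$ is uniform on the sphere of $BM$.
The intersection $BM\cap\Lambda^\perp$ is a uniform line in $BM$.
Up to sign, we may therefore take $X$ to span
\[
M\cap B^{-1}(\Lambda^\perp)=M\cap(B^T\Lambda)^\perp .
\]
Given $W$ and $\Lambda$, this is a uniform line in $(B^T\Lambda)^\perp$.
Since $\psi$ is even in $x$, the identity follows.
With $n'<n$ rows, the same proof gives $\E J=\Pr(\Bin(n',\frac12)>k)$.
\end{proof}

Next we show that the weighting makes the positive pre-activations slightly smaller, but leaves them spread over many coordinates.
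Let $\mu=\E|w_1\cdot e|\le1$, where $e$ is any fixed unit vector.

\begin{lemma}\label{lem:deficit}
Let $1\le k<n/2$ and $s=|A|>k$. There is an absolute constant $c_1\in(0,1]$ such that:
\begin{enumerate}
\item[(i)] $\E|w_i\cdot X_A|=\mu$ for $i\notin A$, and $\E|w_i\cdot X_A|\le\mu-2c_1/n$ for $i\in A$;
\item[(ii)] if $n/2\le s\le3n/4$, then $\E\big[\|W_AX_A\|_1/|W_AX_A|\big]\ge c_1\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B=W_A$. Almost surely $B^T$ is injective.

(i) If $i\notin A$, then $w_i$ is independent of $X_A$.
Otherwise we may assume that $i=1\in A$. With $P_\Lambda$ the orthogonal projection onto $\Lambda$, set
\[
\alpha=\frac{P_\Lambda e_1}{|P_\Lambda e_1|^2},\qquad
v=\sum_{j\in A\setminus\{1\}}\alpha_jw_j,\qquad
U=\big(B^T(\Lambda\cap e_1^\perp)\big)^\perp .
\]
Then $\alpha_1=1$, the pair $(U,v)$ is independent of $w_1$, and $p:=\dim U=n-k+1>n/2$.
Let $\bar w$ and $\bar v$ be the projections of $w_1$ and $v$ onto $U$.
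Almost surely $e_1\notin\Lambda$, and so $\bar v\ne0$.

The vector $X_A$ is uniform on the unit sphere of $U\cap(\bar w+\bar v)^\perp$.
Let $X'$ be uniform on the unit sphere of $U\cap\bar v^\perp$.
It is independent of $w_1$, so $\E|w_1\cdot X'|=\mu$.
Let $\theta$ be the angle between $\bar w$ and $\bar v$.
Given $W$ and $\Lambda$, the means of $|w_1\cdot X_A|$ and $|w_1\cdot X'|$ equal a common constant times
\[
\frac{|\bar w||\bar v|\sin\theta}{|\bar w+\bar v|}\qquad\text{and}\qquad|\bar w|\sin\theta ,
\]
respectively, since these are the lengths of the projections of $w_1$ onto the two subspaces.
Given $U$, $v$ and $|\bar w|$, the density of $\theta$ is proportional to $\sin^{p-2}\theta$.
The extra factor $\sin\theta$ turns it into the density of the polar angle of a uniform unit vector $\Theta\in\R^{p+1}$. Hence
\begin{equation}\label{eq:def}
\mu-\E|w_1\cdot X_A|=\E\Big[|w_1\cdot X'|\,\big(1-g(|\bar w|/|\bar v|)\big)\Big],\qquad g(\rho)=\E\,|e+\rho\Theta|^{-1}.
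\end{equation}

In $\R^{p+1}$ the function $|y|^{-1}$ is superharmonic, with Laplacian $-(p-2)|y|^{-3}$.
Its spherical mean $g$ is thus nonincreasing, and $g(0)=1$.
On the ball $|y-e|\le1/2$ the Laplacian is at most $-8(p-2)/27$.
As $p\ge3$, the function $|y|^{-1}+|y-e|^2/27$ is still superharmonic there.
Therefore
\[
1-g(\rho)\ge\tfrac1{27}\min\{\rho^2,\tfrac14\}\qquad\text{for all }\rho\ge0 .
\]

For suitable constants, each of the events $|w_1\cdot X'|\ge c$, $|\bar w|\ge c\sqrt n$ and $|v|\le Cn$ has probability at least $0.9$.
The first two concern projections of $w_1$ onto independent subspaces of dimensions $1$ and $p>n/2$.
For the third, $\E[|v|^2\mid\Lambda]\le n/|P_\Lambda e_1|^2$, and $|P_\Lambda e_1|\ge c/\sqrt n$ with probability at least $0.95$, so Markov's inequality applies.
On the intersection of the three events, the nonnegative integrand in \eqref{eq:def} is at least $c/n$. This proves (i).

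(ii) By \eqref{eq:sv}, it suffices to prove the bound for a fixed $B$ with $s_{\max}\le Cs_{\min}$.
Let $P$ be the projection onto $(B^T\Lambda)^\perp$, let $Z\sim N(0,I_n)$ be independent of $\Lambda$, and put $Y=BPZ$.
The directions of $Y$ and $BX_A$ have the same law.
Given $\Lambda$, the coordinate $Y_i$ is a centered normal variable with standard deviation
\[
|PB^Te_i|=\min_{y\in\Lambda}|B^T(e_i-y)|\in\big[s_{\min}\dist(e_i,\Lambda),\ s_{\max}\dist(e_i,\Lambda)\big].
\]
Now $\E\dist(e_i,\Lambda)^2=(s-k)/s$, and
$\E\dist(e_i,\Lambda)=\E\chi_{s-k}/\E\chi_s\ge c\sqrt{(s-k)/s}$, where $\chi_l$ is the length of a standard normal vector in $\R^l$.
It follows that $\E\|Y\|_1\ge c\sqrt s\,(\E|Y|^2)^{1/2}$.
By the Cauchy--Schwarz inequality, $\E(\|Y\|_1/|Y|)^2\ge cs$.
The ratio $\|Y\|_1/|Y|$ never exceeds $\sqrt s$, so its mean is at least $c\sqrt s$.
\end{proof}

We can now construct one change of measure under which all volume elements in $\Sp_+$ contract.

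\begin{lemma}\label{lem:drift}
There exist $\gamma=c/n$, a weight $\omega=\omega(W)\in[\frac12,\frac32]$ and a continuous function $f:\Sp_+\to[\frac12,1]$ such that $\E\,\omega^{-1}\le1+\gamma$ and
\[
\E\big[\omega\,J(x,M)\,f(\hat\Phi(x))\big]\le(1-4\gamma)f(x)
\]
for all subspaces $M$ with $\dim M\ge2$ and all $x\in M\cap\Sp_+$.
\end{lemma}
\begin{proof}
For a constant $\epsilon\in(0,\frac18]$ chosen below, set
\[
\omega=1+\frac\epsilon{\sqrt n}\,u^TWu\,\one\{\|W\|\le4\sqrt n\},\qquad
f(x)=1-\frac{\epsilon c_1}n\,u\cdot x,\qquad \gamma=\frac{2\epsilon^2}n .
\]
The variable $\xi=\omega-1$ is symmetric, with $|\xi|\le\frac12$ and $\E\xi^2\le\epsilon^2/n$.
Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$, we get $\E\omega^{-1}\le1+\gamma$.

If $k\ge n/2$, then $\E J\le\frac12$, and the expectation in the lemma is at most $\frac34\le(1-4\gamma)f(x)$.
So let $k<n/2$.
The substitution $W\mapsto W(2xx^T-I)$ preserves the law of $W$.
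It also preserves $J$, because $2xx^T-I$ fixes $x$ and maps $M$ isometrically onto itself.
It sends $Wu$ to $2(u\cdot x)Wx-Wu$. Hence
\[
\E[J\,u^TWu]=(u\cdot x)\,\E[J\,u^TWx].
\]
On the event $A(x)=A$ we have $\sqrt n\,u^TWx=\sum_{i\in A}|w_i\cdot x|-\sum_{i\notin A}|w_i\cdot x|$.
Apply Lemmas~\ref{lem:palm} and~\ref{lem:deficit}(i) to each term, and recall that $u\cdot x\ge0$.
The error from the indicator in $\omega$ is bounded by Lemma~\ref{lem:palm} and \eqref{eq:sv}. We obtain
\[
\E[\omega J]\le\E\Big[\one\{S>k\}\Big(1+\frac{\epsilon\,u\cdot x}n\Big(\mu(2S-n)-\frac{2c_1S}n\Big)\Big)\Big]+Ce^{-cn}.
\]
The factor after the indicator is positive, so we may drop the indicator.
Since $\E S=n/2$, this yields $\E[\omega J]\le f(x)+Ce^{-cn}$.

Next, $\Pr(n/2\le S\le3n/4)\ge\frac14$.
Lemmas~\ref{lem:palm} and~\ref{lem:deficit}(ii) therefore give $\E[J\,u\cdot\hat\Phi(x)]\ge c_1/4$.
As $\omega\ge\frac12$,
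\[
\E[\omega Jf(\hat\Phi(x))]\le f(x)+Ce^{-cn}-\frac{\epsilon c_1^2}{8n}.
\]
Choose $\epsilon=c_1^2/128$, so that $\epsilon c_1^2/(8n)=8\gamma$.
For $n\ge n_0$ the right side is at most $f(x)-4\gamma\le(1-4\gamma)f(x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:switch} without Bias}\label{app:nobias}

Suppose first that $n<n_0$.
Each of the layers $2,\dots,t-1$ has only nonpositive weights with probability $2^{-n^2}$, and then $z^t\equiv0$.
The resulting bound $(1-2^{-n^2})^{t-2}$ proves the theorem for these finitely many widths.
From now on, $n\ge n_0$.

\paragraph{Systems of cones.}
A \emph{system} is a finite set $\K$ of polyhedral cones that contain no line, closed under taking faces.
A \emph{piece} is the intersection of a cone of $\K$ with a closed cell, of any dimension, of the arrangement $\{w_i^\perp\}$.
Faces of pieces are pieces, and $\Phi$ is linear on each piece. Define
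\[
\Phi\K=\{\Phi(P):P\text{ is a piece and }\dim\Phi(P)=\dim P\}.
\]
This is a system in $\R^n_+$, and its union is $\Phi(\bigcup\K)$.
Indeed, suppose that $\Phi$ lowers the dimension of $P$.
As $P$ contains no line, any point of $P$ can be moved along a kernel direction to a proper face without changing its image, and we conclude by induction on the dimension.
The same construction applies to a rectangular matrix.

\paragraph{The potential.}
For a cone $F\subset\R^n_+$, write $\nu(F)=\nu_{\spn F}(F)$ and $\vol(F)=\int_Ff\,d\nu_{\spn F}$, with $f$ from Lemma~\ref{lem:drift}.
Thus $\vol(F)\le\nu(F)\le2\vol(F)$. For a system in $\R^n_+$, put
\[
V_k(\K)=\sum_{F\in\K,\ \dim F=k+1}\vol(F),\qquad k\ge1.
\]
The rays need a different measure, which records how far apart they are.
A \emph{tour} of $\K$ is a finite sequence in $\Sp_+$ that contains the unit vector of every ray of $\K$.
A step between distinct points costs $\vol(F)\le\frac14$, where $F$ is the two-dimensional cone that they generate. A step between equal points costs nothing.
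Let $V_0(\K)$ be the infimum of the total cost over all tours, and set
\[
\Psi(\K)=\sum_{k=0}^{n-1}n^{3k}\,V_k(\K).
\]

Every cone of $\K$ is generated by rays of $\K$.
So if $x\mapsto w\cdot x$ takes both signs on $\bigcup\K$, then $w^\perp$ crosses some step of every tour.
A uniformly random hyperplane crosses a step $F$ with probability $2\nu(F)$.
For a rotation invariant $w$, it follows that
\begin{equation}\label{eq:cross}
\Pr\big(w\cdot x\text{ takes both signs on }\textstyle\bigcup\K\big)\le\min\{1,4V_0(\K)\}\le2\sqrt{\Psi(\K)} .
\end{equation}

\begin{lemma}\label{lem:step}
For every fixed system $\K$ in $\R^n_+$, we have $\E\sqrt{\Psi(\Phi\K)}\le e^{-\gamma/2}\sqrt{\Psi(\K)}$.
\end{lemma}
\begin{proof}
We first show that, for all $k\ge0$,
\begin{equation}\label{eq:Vk}
\E[\omega V_k(\Phi\K)]\le(1-3\gamma)V_k(\K)+3\sum_{j\ge1}\binom njV_{k+j}(\K).
\end{equation}
Let $P$ be a piece of dimension $k+1$.
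Choose $F\in\K$ such that $P$ is a piece of $F$ and meets the relative interior of $F$.
Let $I$ be the set of rows that vanish on $P$.
Then $\spn P=M:=\spn F\cap\ker W_I$, so almost surely $\dim F=k+1+|I|$.
Distinct pieces with the same pair $(F,I)$ have disjoint relative interiors.

\emph{The case $k\ge1$.}
By the change of variables formula, the pieces with a given pair $(F,I)$ contribute to $V_k(\Phi\K)$ at most
\begin{equation}\label{eq:area}
\int_FJ(x,M)\,f(\hat\Phi(x))\,d\nu_M(x).
\end{equation}
If $I=\emptyset$, Lemma~\ref{lem:drift} bounds the expectation of $\omega$ times \eqref{eq:area} by $(1-4\gamma)\vol(F)$.
If $I\ne\emptyset$, use $\omega\le\frac32$ and $f\le1$, and condition on $W_I$.
This fixes $M$, and $J$ then depends only on the other rows. By Lemma~\ref{lem:palm} its conditional mean is at most $1$.
Since $M$ is a uniformly random subspace of $\spn F$, we have $\E\nu_M(F)=\nu(F)\le2\vol(F)$.
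The weighted expectation is thus at most $3\vol(F)$.
Summing over $F$ and $I$ gives \eqref{eq:Vk}.

\emph{The case $k=0$.}
Fix a tour of $\K$ with cost $\ell$ and no step between equal points.
Subdivide its steps at the points where they cross a hyperplane $w_i^\perp$, so that $\Phi$ is linear on each smaller step.
Delete the points at which $\Phi=0$, and apply $\hat\Phi$ to the others.
The new sequence contains the unit vectors of all nonzero images of rays of $\K$. It has two kinds of steps.

A step of the first kind is the image of a single smaller step.
The total cost of those coming from an original step $F$ is bounded by \eqref{eq:area} with $I=\emptyset$.
So their weighted expected cost is at most $(1-4\gamma)\ell$.

A step of the second kind bridges a run of deleted points.
Some row $w_i$ is positive at the point just before the run, and does not change sign inside the next smaller step.
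The first deleted point is therefore a point where $w_i^\perp$ crosses an original step $F$ and all other rows are nonpositive.
For given $i$ and $F$, the crossing point is determined by $w_i$, so this has probability $2\nu(F)2^{-(n-1)}$.
The expected number of bridges is thus at most $8n2^{-n}\ell$.
Each costs at most $\frac14$, so their weighted expected cost is at most $3n2^{-n}\ell\le\gamma\ell$.

Every remaining ray of $\Phi\K$ is the image of a ray $F\cap\ker W_I$ with $|I|=j\ge1$ and $\dim F=j+1$.
This intersection is nonzero with probability $2\nu(F)\le4\vol(F)$.
We append these rays to the sequence at a cost of at most $\frac14$ each, which produces a tour of $\Phi\K$.
They add at most $\frac32\sum_{j\ge1}\binom njV_j(\K)$ to the weighted expected cost.
Taking the infimum over the original tour gives \eqref{eq:Vk} for $k=0$.

\emph{Summation.}
Multiply \eqref{eq:Vk} by $n^{3k}$ and sum over $k$.
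Since $3\sum_{j\ge1}\binom njn^{-3j}\le6n^{-2}\le\gamma$, we get
$\E[\omega\Psi(\Phi\K)]\le(1-2\gamma)\Psi(\K)$.
By the Cauchy--Schwarz inequality,
\[
\Big(\E\sqrt{\Psi(\Phi\K)}\Big)^2\le\E[\omega^{-1}]\;\E[\omega\Psi(\Phi\K)]\le(1+\gamma)(1-2\gamma)\Psi(\K)\le e^{-\gamma}\Psi(\K).\qedhere
\]
\end{proof}

\paragraph{Completion of the proof.}
Condition on $W^1$. If $d\ge n$, let $\K_1$ consist of the $2^n$ faces of $\R^n_+$.
If $d<n$, take the system formed by the coordinate orthants of $\R^d$ and their faces, and let $\K_1$ be its image under the first layer.
In this case the pieces are the closed cells of an arrangement of $n+d$ hyperplanes in $\R^d$.
In both cases $h^1(B_r)\subset\bigcup\K_1$, and $\K_1$ has at most $(5n)^{\bar d}$ cones, each of dimension at most $\bar d$.
Hence $\Psi(\K_1)\le(5n^4)^{\bar d}$.

Let $\K_t$ be the image of $\K_{t-1}$ under layer $t$, so that $h^t(B_r)\subset\bigcup\K_t$.
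The layers are independent, so \eqref{eq:cross} and Lemma~\ref{lem:step} give
\[
\Pr(h^t_j\text{ switches}\mid W^1)\le2\,\E\big[\sqrt{\Psi(\K_{t-1})}\mid W^1\big]\le2(5n^4)^{\bar d/2}e^{-\gamma(t-2)/2}.
\]
Since $\gamma=c/n$, averaging over $W^1$ given $G$ proves the theorem. \qed

\section{Proofs of Corollaries~\ref{cor:perm} and~\ref{cor:width}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
If $m<n$, the event behind \eqref{eq:q} fails when no neuron is positive, and otherwise only if at least two are permanently dead.
So $2^{-n}\le1-q\le2^{-n}+\binom n2\kappa^2$.
If $m=n$, then $q=(1-\kappa)^n-(\frac12-\kappa)^n$.
These give the asymptotics of $1-q$.
In both cases $(1-q)\tau=O(n^42^{-n})$, so \eqref{eq:mult} applies.
For $m=1$ we have $q=1-2^{-n}\le T_1\le1$, which gives the statements on $P_L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Consider the widths $m\le n\le3m+2\log_2L$. In both cases $\tau=o(L)$ on this range.
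By \eqref{eq:shallow}, $q\le T_1\le1$, so $T_1q^{L-1}$ lies between $q^L$ and $q^{L-1}$.
Both of these are within $O(1/L)$ of $e^{-L(1-q)}$, uniformly in $q\in[0,1]$.
By \eqref{eq:add}, uniformly on the range,
\[
T_L=e^{-L(1-q)}+o(1),\qquad 1-q=\Pr(\Bin(n,\tfrac12)<m).
\]
Since $1-q$ decreases in $n$, it remains to find where $L(1-q)$ crosses $\lambda$.
For fixed $m$ we have $1-q\sim n^{m-1}2^{-n}/(m-1)!$, which gives the first claim.
For the second, take $n=2m+\lfloor y\sqrt{m\log L}\rfloor$ with $y>0$ fixed.
As $\log L\to\infty$ and $\log L=o(m)$, the moderate deviation estimate for the binomial law gives $1-q=L^{-y^2/4+o(1)}$.
Thus $L(1-q)$ tends to infinity for $y<2$ and to zero for $y>2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brownlowe et~al.(2024)]{brownlowe}
N.~Brownlowe, C.~R. Cornwell, E.~Montes, G.~Quijano, G.~Stulman and N.~Zhang.
Stably unactivated neurons in ReLU neural networks. arXiv:2412.06829, 2024.

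\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~I. North-Holland, 2001.

\bibitem[Geuchen et~al.(2023)]{geuchen}
P.~Geuchen, D.~St\"oger, T.~Telaar and F.~Voigtlaender.
Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.

\bibitem[Hanin et~al.(2021)]{hjr}
B.~Hanin, R.~Jeong and D.~Rolnick.
Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.

\bibitem[Hanin and Nica(2020)]{hn}
B.~Hanin and M.~Nica.
Products of many large random matrices and gradients in deep neural networks.
\emph{Communications in Mathematical Physics}, 376, 2020.

\bibitem[Hanin and Rolnick(2019)]{hr}
B.~Hanin and D.~Rolnick.
Deep ReLU networks have surprisingly few activation patterns. In \emph{NeurIPS}, 2019.

\bibitem[He et~al.(2015)]{he}
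K.~He, X.~Zhang, S.~Ren and J.~Sun.
Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In \emph{ICCV}, 2015.

\bibitem[Jakub and Nica(2024)]{jn}
C.~Jakub and M.~Nica.
Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Lacoin(2010)]{lacoin}
H.~Lacoin.
New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$.
\emph{Communications in Mathematical Physics}, 294, 2010.

\bibitem[Lu et~al.(2020)]{lu}
L.~Lu, Y.~Shin, Y.~Su and G.~E. Karniadakis.
Dying ReLU and initialization: Theory and numerical examples.
\emph{Communications in Computational Physics}, 28, 2020.

\bibitem[Matzberger and Prochno(2026)]{mp}
S.~Matzberger and J.~Prochno.
The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

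\bibitem[\"Ozkan and Hirsch(2026)]{oh}
R.~\"Ozkan and C.~Hirsch.
Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695, 2026.

\bibitem[Rister and Rubin(2020)]{rr}
B.~Rister and D.~L. Rubin.
Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192, 2020.

\bibitem[Shin and Karniadakis(2019)]{sk}
Y.~Shin and G.~E. Karniadakis.
Trainability of ReLU networks and data-dependent initialization. arXiv:1907.09696, 2019.

\bibitem[Wendel(1962)]{wendel}
J.~G. Wendel.
A problem in geometric probability. \emph{Mathematica Scandinavica}, 11, 1962.

\end{thebibliography}

\end{document}
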